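\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}
\begin{frontmatter}

\title{Riemannian information gradient estimation of elliptical scatter in high dimension: optimal accuracy in a single pass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The information stochastic gradient (ISG) is a recursive method for estimating elliptically-contoured distributions (ECD). Its efficiency is known in fixed dimension, for iterates assumed to stay in a compact set. This paper gives a global theory, in every dimension $m\ge2$, for the version of ISG which uses only the directions of the observations. Suppose the location is known, and the initial guess has relative condition number at most a given $\kappa$. With explicit step-sizes, $\lceil m\log\log\kappa\rceil+n$ observations determine the scatter matrix, up to scale, with relative spectral error $O(\sqrt{m/n})$, once $n$ exceeds a constant multiple of $m$. The radial law is arbitrary, and each observation costs $O(m^2)$ operations. When $m$ and $n/m$ tend to infinity, no estimator has a better leading constant, even on Gaussian data. The same constant is reached with unknown location, under two moment conditions on the radius. For generalized Gaussian and Student-T laws with a fixed but unknown shape parameter, the location error then matches the Cram\'er-Rao bound. In contrast, the original ISG for the Student-T model needs a number of observations exponential in $m$, even when started at the true parameter.
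\end{abstract}

\begin{keyword}
elliptically-contoured distribution \sep Riemannian information gradient \sep high dimension \sep sample complexity \sep Tyler's estimator
\end{keyword}
\end{frontmatter}

\section{Introduction}

Elliptically-contoured distributions (ECD) are standard models for multivariate data with non-Gaussian tails~\cite{fang,ollila}. They include multivariate generalized Gaussian distributions (MGGD) and Student-T distributions. Their scatter matrix is usually estimated by a fixed-point method, which reads the whole dataset again at each iteration.

Zhou, Said and Berthoumieu~\cite{zsb}, building on~\cite{amari,bonnabel,zs}, proposed the information stochastic gradient (ISG) as a replacement. Their aim was to reach the accuracy of maximum likelihood on large or high-dimensional datasets, in one pass, and without tuning the step-sizes. Their efficiency result holds in fixed dimension, as the sample size tends to infinity, and assumes that the iterates remain in a compact set. It leaves open how many observations are needed in dimension $m$, or from a poor initial guess. General bounds for Riemannian stochastic gradients~\cite{zhangsra} do not answer this question. They depend on the diameter of a set containing the iterates, and do not identify the statistical constant.

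Much more is known about batch methods, and especially about Tyler's estimator~\cite{tyler}. Franks and Moitra~\cite{fm} showed that it reaches relative spectral error $\varepsilon$ with $m/\varepsilon^2$ observations, up to logarithmic factors. Lau and Ramachandran~\cite{lr} removed these factors, which settles the order of magnitude. When the sample size is proportional to $m$, Zhang, Cheng and Singer~\cite{zcs} showed that Tyler's estimator behaves like the sample covariance of Gaussian data. Related results for other M-estimators are in~\cite{cps}.

The present paper shows that one pass of ISG, with suitable step-sizes, has these properties, and also attains the optimal leading constant. The error is measured by the logarithm of the relative condition number. As $m\to\infty$ and $\varepsilon\to0$, an error $\varepsilon$ is reached after
\begin{equation}\label{eq:complexity}
m\log\log\kappa+(16+o(1))\,\frac{m}{\varepsilon^2}
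\end{equation}
observations, where $\kappa$ is a known bound on the relative condition number of the initial guess. This holds for every ECD with known location, and no estimator can replace $16$ by a smaller number. With unknown location, it holds under two moment conditions, which MGGD and Student-T laws satisfy. The scatter matrix is estimated up to scale, and the shape parameter is neither used nor estimated.

The analysis rests on two exact identities.
\begin{itemize}
\item A geodesic step towards an observation is a rank-one update which preserves the determinant. The estimate is therefore a weighted sample covariance whose trace cannot be small. This bounds the weights from below, on average.
\item The weight given to a new observation is a power of a likelihood ratio. Its moment of order $m/2$ is therefore known exactly, however bad the current estimate is. This bounds the weights from above.
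\end{itemize}
Comparing trace and determinant is a classical device for rank-one and quasi-Newton updates~\cite{shor,bn}, and geometrically decreasing steps are classical for subgradient methods~\cite{goffin}. Here, their combination with the second identity removes both the compactness assumption and all logarithmic factors in $m$.

Sections~\ref{sec:problem} and~\ref{sec:geometry} set up the problem and its geometry. The main results are stated in Section~\ref{sec:main}, and applied to unknown location in Section~\ref{sec:location}. Proofs are in the appendices.

\section{The estimation problem}\label{sec:problem}

\subsection{The ECD family}
Observations from an ECD on $\mathbb{R}^m$, $m\ge2$, with location $\mu^*$, scatter matrix $\Sigma^*$, and no atom at $\mu^*$, can be written~\cite{fang}
\begin{equation}\label{eq:model}
x_k=\mu^*+r_k\,\Sigma^{*1/2}u_k .
\end{equation}
The $u_k$ are independent and uniform on the unit sphere, and the radii $r_k$ are positive. For the Student-T law with $\beta$ degrees of freedom, $r^2=\beta\chi^2_m/\chi^2_\beta$, with independent chi-squared variables. For the MGGD with shape parameter $\beta$, the variable $r^{2\beta}/2$ has the Gamma law of shape $m/(2\beta)$.

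Until Section~\ref{sec:location}, the location is known and taken to be $\mu^*=0$. The radii are arbitrary positive random variables, which may depend on each other and on the $u_k$.

\subsection{Problem formulation}
Since the radii are arbitrary, $\Sigma^*$ is identifiable only up to scale. The error is measured by Hilbert's projective distance
\begin{equation}
\dd(\Sigma,\Sigma')=\log\frac{\lambda_{\max}(\Sigma^{-1}\Sigma')}{\lambda_{\min}(\Sigma^{-1}\Sigma')} .
\end{equation}
It satisfies the triangle inequality, and is invariant under scaling, congruence and inversion. Write $\|\cdot\|$ for the operator norm, $\dagger$ for the transpose, and $\operatorname{sp}(D)=\lambda_{\max}(D)-\lambda_{\min}(D)$. For small symmetric $D$ and $D'$,
\begin{equation}\label{eq:spread}
\dd(\Id+D,\Id+D')=\operatorname{sp}(D-D')+O(\|D\|^2+\|D'\|^2).
\end{equation}

The natural benchmark is the sample covariance of Gaussian data with the same directions. Let the $\chi_k^2$ be independent chi-squared variables with $m$ degrees of freedom, independent of the $u_k$, and put
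\begin{equation}\label{eq:W}
g_k=\chi_ku_k,\qquad W_n=\frac1n\sum_{k=1}^ng_kg_k^\dagger .
\end{equation}
The $g_k$ are standard Gaussian vectors. They are not observed.

\section{Necessary geometric concepts}\label{sec:geometry}

The direction of $x_k$ has the angular Gaussian law~\cite{tylerang}. On the manifold of positive definite matrices of determinant one, its log-likelihood is $\ell(\Sigma;x)=-\frac m2\log\delta_x$, up to a term free of $\Sigma$, where $\delta_x=x^\dagger\Sigma^{-1}x$. The Fisher information metric and the information gradient are
\[
\langle U,V\rangle_\Sigma=\frac{m}{2(m+2)}\tr(\Sigma^{-1}U\Sigma^{-1}V),\qquad
\nabla\ell=(m+2)\Big(\frac{xx^\dagger}{\delta_x}-\frac{\Sigma}{m}\Big).
\]
An ISG step of size $h/(m+2)$ follows the exponential map $U\mapsto\Sigma\exp(\Sigma^{-1}U)$. Because $\Sigma^{-1}xx^\dagger/\delta_x$ is idempotent, this step is
\begin{equation}\label{eq:step}
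\Sigma_k=e^{-h_k/m}\Big(\Sigma_{k-1}+(e^{h_k}-1)\frac{x_kx_k^\dagger}{x_k^\dagger\Sigma_{k-1}^{-1}x_k}\Big).
\end{equation}
The inverse is updated by the Sherman-Morrison formula, so a step needs $O(m^2)$ operations and memory.

Let $S_k$ be the matrix $\Sigma^{*-1/2}\Sigma_k\Sigma^{*-1/2}$, rescaled to determinant one. Then $\|S_0\|$ is at most the relative condition number $e^{\dd(\Sigma_0,\Sigma^*)}$. The step (\ref{eq:step}) preserves the determinant, and the radii cancel from it, so
\begin{equation}\label{eq:S}
S_k=e^{-h_k/m}\big(S_{k-1}+(e^{h_k}-1)\rho_ku_ku_k^\dagger\big),\qquad
\rho_k=\frac{1}{u_k^\dagger S_{k-1}^{-1}u_k}.
\end{equation}
For a fixed $n$, put $H_k=h_k+\dots+h_n$. Iterating (\ref{eq:S}) gives
\begin{equation}\label{eq:unroll}
S_n=e^{-H_1/m}S_0+\sum_{k=1}^nb_k\rho_ku_ku_k^\dagger,\qquad b_k=(e^{h_k}-1)e^{-H_k/m}.
\end{equation}
Let $\F_k$ be generated by $u_1,\dots,u_k$. The two identities of the introduction are
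\begin{equation}\label{eq:identities}
\det S_k=1,\qquad \E\big[\rho_k^{m/2}\mid\F_{k-1}\big]=1 .
\end{equation}
The first implies $\tr S_k\ge m$. The second expresses, in polar coordinates, that the ellipsoid $\{y^\dagger S_{k-1}^{-1}y\le1\}$ has the volume of the unit ball.

\section{The ISG method in high dimension}\label{sec:main}

\subsection{Stochastic gradient}
Given $\kappa\ge e$, put $n_0=\lceil m\log\log\kappa\rceil$ and
\begin{equation}\label{eq:steps}
h_k=\begin{cases}
1+(1-1/m)^{k-1}\log\kappa, & k\le n_0,\\[2pt]
(m+2)/(k-n_0+m), & k>n_0 .
\end{cases}
\end{equation}
A crude bound $\kappa$ is enough: even $\kappa=10^{300}$ gives $n_0\le7m$.

\begin{algorithm}[h]
\caption{ISG for the scatter matrix}\label{algo:scatter}
\begin{algorithmic}[1]
\Require An initial guess $\Sigma_0$, and $\kappa\ge e$ such that $\|S_0\|\le\kappa$;
\Ensure The estimate $\hat\Sigma_n=\Sigma_{n_0+n}$;
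\For{$k=1,\dots,n_0+n$}
\State read $x_k$, and compute $\Sigma_k$ from (\ref{eq:step}) and (\ref{eq:steps});
\EndFor
\end{algorithmic}
\end{algorithm}

Write $\hat S_n=S_{n_0+n}$, and let
\begin{equation}\label{eq:L}
L_n=\frac{m+2}{n}\sum_{k=n_0+1}^{n_0+n}\Big(u_ku_k^\dagger-\frac{\Id}{m}\Big).
\end{equation}
This is the average information gradient at the true parameter. It is the first-order error of an efficient estimator in the angular Gaussian model.

\begin{proposition}[efficiency, uniformly in the dimension]\label{prop:main}
For every $t\ge1$, there is a constant $C_t$, depending only on $t$, with the following property. For all $m\ge2$, all radii, all $\Sigma_0$ with $\|S_0\|\le\kappa$, and each $n\ge C_tm$, Algorithm~\ref{algo:scatter} satisfies
\[
\dd(\hat\Sigma_n,\Sigma^*)\le C_t\sqrt{\frac mn},\qquad
\|\hat S_n-\Id-L_n\|\le C_t\,\frac mn\log\frac nm ,
\]
with probability at least $1-e^{-tm}$.
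\end{proposition}

The proof is in \ref{app:main}. The parameter space has dimension of order $m^2$, yet the asymptotic regime begins when $n$ is of order $m$. For fixed $m$, the proposition shows that $\hat\Sigma_n$ has the same limit law as Tyler's estimator, which is the maximum-likelihood estimator based on directions~\cite{tylerang}. In fixed dimension, an estimator which also uses the radii can do better. In high dimension, the constant is optimal among all estimators.

\begin{proposition}[optimal constant]\label{prop:sharp}
Let $m\to\infty$ and $n/m\to\infty$.
\begin{enumerate}
\item Under the assumptions of Proposition~\ref{prop:main}, $\sqrt{n/m}\;\dd(\hat\Sigma_n,\Sigma^*)\to4$ in probability.
\item Let $\tilde\Sigma_n$ be any estimator based on $n$ independent $\mathcal N(0,\Sigma^*)$ observations. For every $\eta>0$,
\[
\inf_{\Sigma^*}\ \Prob\Big(\dd(\tilde\Sigma_n,\Sigma^*)\le(4-\eta)\sqrt{m/n}\Big)\to0,
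\]
where the infimum is over matrices of condition number at most $2$.
\end{enumerate}
\end{proposition}

This is proved in \ref{app:sharp}. It gives the sample complexity (\ref{eq:complexity}), and shows that its second term cannot be improved.

\subsection{Sample size proportional to the dimension}
If $n/m$ stays bounded, the first few multiples of $m$ observations cannot be wasted. On the other hand, $2m$ observations take no more memory than two $m\times m$ matrices. This suggests a second initialisation, which needs neither $\Sigma_0$ nor $\kappa$.

\begin{proposition}\label{prop:noloss}
Let $\Sigma_{2m}$ be Tyler's estimator of $x_1,\dots,x_{2m}$. For $k>2m$, apply (\ref{eq:step}) with $h_k=\log\big(1+\frac{m+2}{k-m}\big)$. If $m\to\infty$, then for every sequence $n=n(m)\ge2m$, and all radii,
\[
\sqrt{n/m}\;\dd\big(\Sigma_n,\Sigma^{*1/2}W_n\Sigma^{*1/2}\big)\to0\quad\text{in probability.}
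\]
\end{proposition}

Thus, to first order, the recursion recovers the Gaussian benchmark itself, whatever the ratio $n/m\ge2$. The proof is in \ref{app:noloss}.

\subsection{Global convergence analysis}
The first phase of (\ref{eq:steps}) reduces $\|S_k\|$ at a doubly exponential rate. In the following sense, no other choice of step-sizes is faster.

\begin{proposition}\label{prop:global}
Let $m\ge2$, $n\ge0$, $\kappa\ge1$, and $\Lambda_n=(\E\|S_n\|^{m/2})^{2/m}$.
\begin{enumerate}
\item If $\|S_0\|\le\kappa$ and $h_k=1+(1-1/m)^{k-1}\log\kappa$, then $\Lambda_n\le C\kappa^{(1-1/m)^n}$, for an absolute constant $C$.
\item If $\|S_0\|=\kappa$, then $\Lambda_n\ge\frac12\kappa^{(1-1/m)^n}$, for all deterministic $h_k\ge0$.
\end{enumerate}
\end{proposition}

Item 2 concerns the moment of order $m/2$. No such lower bound is claimed for convergence in probability. However, (\ref{eq:unroll}) always gives $\|S_n\|\ge e^{-H_1/m}\|S_0\|$. When $\|S_0\|=\kappa$, bounded $h_k$ therefore need at least of order $m\log\kappa$ observations, and the second line of (\ref{eq:steps}), used alone, needs a power of $\kappa$.

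The step-sizes $a/k$ of~\cite{zsb} meet a further obstacle, which has nothing to do with the initial guess.

\begin{proposition}\label{prop:original}
Consider independent Student-T observations, with known location and known $\beta$. Run Algorithm~2 of~\cite{zsb} for the scatter matrix, with step-sizes $a/k$, from $\Sigma_0=\Sigma^*$. With probability at least $1-4\beta/(m+\beta)$,
\[
\dd(\Sigma_n,\Sigma^*)\ge am/4\qquad\text{for all }1\le n\le e^{m/2-1}.
\]
\end{proposition}

In particular, the value $a=1$, which is efficient in fixed dimension, needs exponentially many observations. Both propositions are proved in \ref{app:global}.

\section{Application to unknown location}\label{sec:location}

In this section, $\mu^*$ is unknown, and the $r_k$ are independent copies of a variable $r$, independent of the $u_k$. The differences $x_{2k}-x_{2k-1}$ satisfy (\ref{eq:model}) with zero location. Proposition~\ref{prop:main} thus applies to every radial law, at the price of a factor $2$ in the sample size. The aim here is to remove this factor, and to estimate $\mu^*$ too.

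As in~\cite{kt,amr}, associate to $x$ the vector $(x^\dagger,1)^\dagger$, and to $(\mu,\Sigma)$ the matrix
\[
M(\mu,\Sigma)=\begin{pmatrix}\Sigma+\mu\mu^\dagger&\mu\\ \mu^\dagger&1\end{pmatrix}.
\]
Apply (\ref{eq:step}) in dimension $m+1$, and rescale so that the last diagonal entry is $1$. This gives Algorithm~\ref{algo:joint}.

\begin{algorithm}[h]
\caption{ISG for location and scatter}\label{algo:joint}
\begin{algorithmic}[1]
\Require $(\mu_0,\Sigma_0)$ and $\kappa\ge e$; $n_0$ and $h_k$ as in (\ref{eq:steps}), with $m+1$ in place of $m$;
\Ensure The estimate $(\hat\mu_n,\hat\Sigma_n)=(\mu_{n_0+n},\Sigma_{n_0+n})$;
\For{$k=1,\dots,n_0+n$}
\State $z\gets x_k-\mu_{k-1}$;\quad $\omega\gets(e^{h_k}-1)/(e^{h_k}+z^\dagger\Sigma_{k-1}^{-1}z)$;
\State $\mu_k\gets\mu_{k-1}+\omega z$;\quad $\Sigma_k\gets(1-\omega)(\Sigma_{k-1}+\omega zz^\dagger)$;
\EndFor
\end{algorithmic}
\end{algorithm}

Let $r_0>0$ be the unique solution of $\E[r_0^2/(r_0^2+r^2)]=1/(m+1)$. The radial law is assumed to satisfy, for some $K_0\ge4$,
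\begin{equation}\label{eq:radial}
\E\Big(1+\frac{r_0^2}{r^2}\Big)^{(m+1)/K_0}\le K_0,\qquad
\E\Big(\frac{r^2}{(m+1)r_0^2}\Big)^{1/K_0}\le K_0 .
\end{equation}
The first condition limits the mass very close to $\mu^*$. The second asks only for a moment of small order. The algorithm uses neither $r_0$ nor $K_0$.

\begin{proposition}\label{prop:joint}
Assume (\ref{eq:radial}), and $\dd\big(M(\mu_0,\Sigma_0),M(\mu^*,r_0^2\Sigma^*)\big)\le\log\kappa$. For every $t\ge1$, there is $C=C(K_0,t)$ such that, for $m\ge C$ and each $n\ge Cm$, with probability at least $1-e^{-tm}$,
\[
\dd(\hat\Sigma_n,\Sigma^*)+r_0^{-1}|\Sigma^{*-1/2}(\hat\mu_n-\mu^*)|\le C\sqrt{m/n}.
\]
If $m\to\infty$ and $n/m\to\infty$, with $K_0$ fixed, then in probability
\[
\sqrt{\frac nm}\,\dd(\hat\Sigma_n,\Sigma^*)\to4,\qquad
\frac{n}{mr_0^2}\,|\Sigma^{*-1/2}(\hat\mu_n-\mu^*)|^2\to1 .
\]
\end{proposition}

Write $I_\mu\Sigma^{*-1}$ for the Fisher information matrix of the location.

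\begin{corollary}\label{cor:models}
For the Student-T and MGGD models, with any fixed $\beta>0$, condition (\ref{eq:radial}) holds for all large $m$, with $K_0$ depending only on $\beta$. If $\kappa$ is as in Proposition~\ref{prop:joint}, $m\to\infty$ and $n/m\to\infty$, then
\[
|\Sigma^{*-1/2}(\hat\mu_n-\mu^*)|^2=(1+o_P(1))\,\frac{m}{nI_\mu}.
\]
\end{corollary}

The quantity $m/(nI_\mu)$ is the Cram\'er-Rao bound for $n$ observations when the family, $\beta$ and $\Sigma^*$ are all known. Algorithm~\ref{algo:joint} knows none of them. The proofs are in \ref{app:joint}.

\appendix

\section{Two concentration lemmas}\label{app:tools}

To cover both algorithms, consider (\ref{eq:S})--(\ref{eq:unroll}) and (\ref{eq:steps})--(\ref{eq:L}) in a dimension $N\ge2$, in place of $m$. The $u_k$ are now independent copies of a unit vector $u$, not necessarily uniform. For constants $K\ge4$ and $\lambda\ge0$, consider the following hypotheses.
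\begin{itemize}
\item[(H1)] $\E[uu^\dagger]=\Id/N$, and $\E\exp(N(v^\dagger u)^2/K)\le2$ for every unit vector $v$.
\item[(H2)] $\E(u^\dagger S^{-1}u)^{-N/K}\le K$ for every positive definite $S$ with $\det S=1$.
\item[(H3)] $\big\|(N+2)\E[(u^\dagger Du)uu^\dagger]-2D/N\big\|\le\lambda\|D\|$ for every symmetric $D$ with $\tr D=0$.
\end{itemize}
The uniform law satisfies them with $K=4$ and $\lambda=0$. For (H1), the even moments of $\sqrt Nv^\dagger u$ are at most those of a standard normal variable. For (H2), use (\ref{eq:identities}) and Jensen's inequality. For (H3), use
\begin{equation}\label{eq:fourth}
\E[(u^\dagger Du)uu^\dagger]=\frac{2D+(\tr D)\Id}{N(N+2)} .
\end{equation}
Below, $C$ denotes a constant depending only on $K$, and $C_t$ one depending only on $K$ and $t$. Their values may change from line to line. The first lemma is the usual net argument~\cite[Chapter 4]{vershynin}, applied to martingales.

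\begin{lemma}\label{lem:net}
Assume (H1). Let $\omega_k$ be $\F_k$-measurable, with $|\omega_k|\le\sigma_k\le\sigma$, where $\sigma_k$ is $\F_{k-1}$-measurable and $\sigma$ is constant. Put $\xi_k=\omega_kNu_ku_k^\dagger-\E[\omega_kNu_ku_k^\dagger\mid\F_{k-1}]$. For $0<\theta\le1/\sigma$ and $x\ge0$, with probability at least $1-e^{-x}$,
\[
\Big\|\sum_{k\le n}\xi_k\Big\|\le C\Big(\theta\sum_{k\le n}\sigma_k^2+\frac{N+x}{\theta}\Big)\qquad\text{for all }n.
\]
\end{lemma}

\begin{proof}
For a unit vector $v$, the variable $v^\dagger\xi_kv$ is conditionally centred. Its absolute value is at most $\sigma_kZ$, where $Z=1+N(v^\dagger u_k)^2$. For $s=\pm\theta/(2K)$, (H1) gives
\[
\E[e^{sv^\dagger\xi_kv}\mid\F_{k-1}]\le1+\tfrac12s^2\sigma_k^2\,\E[Z^2e^{Z/(2K)}]\le e^{C\theta^2\sigma_k^2}.
\]
Apply the maximal inequality for positive supermartingales at level $e^{x+3N}$. Take a union bound over both signs, and over a $1/4$-net of the sphere with at most $9^N$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net.
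\end{proof}

For deterministic real weights $w_k$, optimising $\theta$ gives, with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:weights}
\Big\|\sum_kw_k(Nu_ku_k^\dagger-\Id)\Big\|\le C\Big(\sqrt{(N+x)\textstyle\sum_kw_k^2}+(N+x)\max_k|w_k|\Big).
\end{equation}

\begin{lemma}\label{lem:large}
Suppose $p\ge1$ and $\E[\rho_k^p\mid\F_{k-1}]\le K$. Let $A,B>0$, $q=1/A+1/B$, and let $w_k\in[0,1]$ be deterministic. Then
\[
\E\Big(B+\sum_{k\le n}w_k\rho_k\mathbf 1\{\rho_k>A\}\Big)^p\le B^p\exp\Big(Kq^p\sum_{k\le n}w_k\Big).
\]
\end{lemma}

\begin{proof}
Let $T_n$ be the expression in the first bracket. If $\rho_k\le A$, then $T_k=T_{k-1}$. Otherwise, since $T_{k-1}\ge B$, convexity gives
\[
(T_k/T_{k-1})^p\le(1+w_k\rho_k/B)^p\le1+w_k(1+\rho_k/B)^p\le1+w_kq^p\rho_k^p .
\]
Hence $\E T_k^p\le(1+Kw_kq^p)\E T_{k-1}^p$.
\end{proof}

\section{Proof of Propositions \ref{prop:global} and \ref{prop:original}}\label{app:global}

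\emph{Upper bound.} Consider either the uniform law, with $p=N/2$, or a law satisfying (H1) and (H2), with $p=N/K\ge1$. In both cases Lemma~\ref{lem:large} applies, and $N/K\le p\le N$.

Put $\gamma_k=(1-1/N)^{k-1}\log\kappa$ and $w_k=e^{-(n-k+1)/N}$. Since $h_k=1+\gamma_k$ and $\gamma_k+\dots+\gamma_n=N(\gamma_k-\gamma_{n+1})$,
\[
e^{-H_k/N}=w_ke^{\gamma_{n+1}-\gamma_k},\qquad b_k\le w_ke^{1+\gamma_{n+1}},\qquad e^{-H_1/N}\|S_0\|\le e^{\gamma_{n+1}}.
\]
It follows from (\ref{eq:unroll}) that
\[
\|S_n\|\le e^{1+\gamma_{n+1}}\Big(1+4\Big\|\sum_kw_ku_ku_k^\dagger\Big\|+\sum_kw_k\rho_k\mathbf 1\{\rho_k>4\}\Big).
\]
Here $w_k\le1$ and $\sum w_k\le N$. By (\ref{eq:weights}), the norm on the right exceeds $C(1+x/N)$ with probability at most $e^{-x}$. Its $L^p$ norm is therefore at most $C$. By Lemma~\ref{lem:large}, with $A=B=4$, the same holds for the last sum. Thus
\begin{equation}\label{eq:burn}
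(\E\|S_n\|^p)^{1/p}\le C\kappa^{(1-1/N)^n},
\end{equation}
which contains Item 1 of Proposition~\ref{prop:global}.

\emph{Lower bound.} All terms in (\ref{eq:unroll}) are positive semidefinite. By (\ref{eq:identities}),
\[
\Lambda_n\ge1,\qquad \Lambda_n\ge\kappa e^{-H_1/m},\qquad \Lambda_n\ge b_k .
\]
The first and third inequalities give $e^{h_k}\le1+\Lambda_ne^{H_k/m}\le2\Lambda_ne^{H_k/m}$. Put $y_k=H_k/m+\log(2\Lambda_n)$, with $H_{n+1}=0$. Then $h_k\le y_k$, so
\[
y_{k+1}=y_k-h_k/m\ge(1-1/m)y_k .
\]
Since $y_1\ge\log\kappa$ and $y_{n+1}=\log(2\Lambda_n)$, Item 2 follows.

\emph{Proof of Proposition~\ref{prop:original}.} For the Student-T model, the information gradient of~\cite{zsb} is a multiple of $\Sigma$, plus
\[
\frac{1}{I_1}\,\frac{(m+\beta)\delta_x}{2(\beta+\delta_x)}\Big(\frac{xx^\dagger}{\delta_x}-\frac\Sigma m\Big),\qquad I_1=\frac{m+\beta}{2(m+\beta+2)}.
\]
The multiple of $\Sigma$ affects only the scale of the next iterate. Hence $S_k$ obeys (\ref{eq:S}), with the random steps $h_k=a(m+\beta+2)B_k/k$, where $B_k=\delta_{x_k}/(\beta+\delta_{x_k})\le1$. Since $S_0=\Id$, one has $\|S_1\|=e^{h_1-h_1/m}$, and
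\[
\dd(\Sigma_n,\Sigma^*)\ge\log\|S_n\|\ge h_1-\frac{H_1}{m}\ge a(m+\beta+2)\Big(B_1-\frac{1+\log n}{m}\Big).
\]
The variable $B_1$ has the Beta law with parameters $(m/2,\beta/2)$. By Markov's inequality, $\Prob(B_1<3/4)\le4\beta/(m+\beta)$. The claim follows. \qed

\section{Proof of Proposition \ref{prop:main}}\label{app:main}

In this appendix, time is counted from the end of the first phase. Thus $S_0$ denotes the state after $n_0$ steps, and $h_k=(N+2)/(k+N)$. Since $(1-1/N)^{n_0}\log\kappa\le1$, (\ref{eq:burn}) gives
\begin{equation}\label{eq:start}
(\E\|S_0\|^p)^{1/p}\le C .
\end{equation}
The smallest eigenvalue of $S_0$ may still be exponentially small in $N$. The next lemma shows that $O(N)$ further steps correct this.

\begin{lemma}\label{lem:enter}
Assume (H1) and (H2), and fix $\varepsilon>0$, $t\ge1$, $\alpha_1\ge1$. There are $N_1$ and $\alpha_2$, depending only on these numbers and on $K$, with the following property. For every $N\ge N_1$, some deterministic $k_0\in[\alpha_1N,\alpha_2N]$ satisfies
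\[
\Prob(\|S_{k_0}-\Id\|>\varepsilon)\le e^{-tN}.
\]
For the uniform law, one can take $N_1=2$.
\end{lemma}

\begin{proof}
Choose first a small $\eta>0$, then a large integer $\alpha\ge\alpha_1$, then a large $N_1$. Apply (\ref{eq:unroll}) with $n=\alpha N$. As $N\to\infty$, uniformly in $s=k/N\le\alpha$,
\[
e^{-H_1/N}\to\frac1{1+\alpha},\qquad b_k-\frac{(1+s)(e^{1/(1+s)}-1)}{1+\alpha}\to0 .
\]
The last numerator decreases from $e-1$ to $1$ on $[0,\infty)$. For large $\alpha$ and $N\ge N_1$, it follows that
\[
e^{-H_1/N}\le\frac1\alpha,\qquad\frac1{2\alpha}\le b_k\le\frac2\alpha,\qquad\Big|\frac1N\sum_kb_k-1\Big|\le\eta .
\]

Put $\delta=8\sqrt\eta<1$, and let $C'$ depend only on $K,t,\eta$. Each of the following events fails with probability at most $e^{-tN}/4$.
\begin{itemize}
\item[(a)] $\|S_0\|\le C'$.
\item[(b)] $\sum_k\rho_k\mathbf 1\{\rho_k>1+\eta\}\le C'$.
\item[(c)] $\|\sum_kb_ku_ku_k^\dagger-\Id\|\le\eta+C'/\sqrt\alpha$.
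\item[(d)] $\|\sum_{k\in J}u_ku_k^\dagger\|\le C\alpha\delta\log(e/\delta)+C'$, for all $J\subset\{1,\dots,n\}$ with $|J|\le\delta n$.
\end{itemize}
Indeed, (a) follows from (\ref{eq:start}) and Markov's inequality, with $p=N/K$. For (b), apply Lemma~\ref{lem:large} with $w_k=1$, $A=1+\eta$, and $B=B(\eta)$ such that $q<1$. Then $Kq^p\alpha N\le1$ for $N\ge N_1$, and Markov's inequality applies again. For (c), use (\ref{eq:weights}) with $w_k=b_k/N$. For (d), use (\ref{eq:weights}) for each of the at most $(e/\delta)^{\delta n}$ sets $J$, with $x=\delta n\log(e/\delta)+(t+1)N$.

Suppose (a)--(d) hold. For large $\alpha$, (a)--(c) give $S_n\preceq(1+4\eta)\Id$. For the other direction, let $J=\{k:\rho_k<1-\sqrt\eta\}$. Taking the trace in (\ref{eq:unroll}), and using $\det S_n=1$,
\begin{align*}
N\le\tr S_n&\le\frac{C'N}{\alpha}+(1+\eta)\sum_kb_k-\sqrt\eta\sum_{k\in J}b_k+\frac{2C'}{\alpha}\\
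&\le(1+4\eta)N-\frac{\sqrt\eta\,|J|}{2\alpha}.
\end{align*}
Hence $|J|\le\delta n$. By (c) and (d), for large $\alpha$,
\[
S_n\succeq(1-\sqrt\eta)\sum_{k\notin J}b_ku_ku_k^\dagger\succeq(1-\sqrt\eta)\big(1-2\eta-2C\delta\log(e/\delta)\big)\Id .
\]
The constant $C$ does not depend on $\eta$. For small $\eta$, this proves the lemma for $N\ge N_1$, with $k_0=\alpha N$.

It remains to treat the uniform law in the finitely many dimensions $N<N_1$. Put $v_k=\E\tr S_k/N-1\ge0$. Then $v_0\le C$, by (\ref{eq:start}) with $p=N/2$. By (\ref{eq:identities}) and Jensen's inequality, $\E\rho_k\le1$. Taking the trace in (\ref{eq:S}) gives
\[
v_k\le e^{-h_k/N}v_{k-1}+Ch_k^2 .
\]
Since $\sum h_k=\infty$ and $\sum h_k^2<\infty$, $v_k$ tends to $0$, at a rate depending only on $N$. In fixed dimension, $\det S=1$ and $\tr S\to N$ imply $S\to\Id$. Markov's inequality gives a suitable $k_0$, and it suffices to enlarge $\alpha_2$.
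\end{proof}

\begin{lemma}\label{lem:local}
Assume (H1), and (H3) with $\lambda\le1/8$. For each $t\ge1$, there are $\varepsilon\in(0,1)$ and $\alpha_1\ge1$, depending only on $K$ and $t$, with the following property. Let $k_0\ge\alpha_1N$, and consider any deterministic steps with $|h_k-(N+2)/k|\le8N^2/k^2$ for $k>k_0$. On the event $\|S_{k_0}-\Id\|\le\varepsilon$, for each $n\ge k_0$,
\[
\Big\|n(S_n-\Id)-(N+2)\sum_{k_0<k\le n}\Big(u_ku_k^\dagger-\frac{\Id}N\Big)\Big\|\le C_t\Big(k_0\log\frac{en}{k_0}+\lambda\sqrt{k_0n}\Big),
\]
with probability at least $1-e^{-tN}$, conditionally on $\F_{k_0}$.
\end{lemma}

\begin{proof}
Work conditionally on $\F_{k_0}$. Put $D_k=S_k-\Id$. Let $\tau$ be the first $k\ge k_0$ with $\|D_k\|>\varepsilon_0$, where $\varepsilon_0\le1/2$ is a small constant, and take $\varepsilon<\varepsilon_0$.

\emph{Linearisation.} Let $k_0<k\le\tau$ and $D=D_{k-1}$. Then $\rho_k=1+u_k^\dagger Du_k+O(\|D\|^2)$. Also $|\tr D|\le N\|D\|^2$, since $\tr\log(\Id+D)=0$. Put $\bar a=(N+2)/N$. By isotropy, and by (H3) applied to the traceless part of $D$,
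\[
\Phi_k:=\E[\rho_kNu_ku_k^\dagger\mid\F_{k-1}]=\Id+\frac{2D}{N+2}+\frac{\Delta_k}{\bar a},\qquad\|\Delta_k\|\le\lambda\|D\|+C\|D\|^2 .
\]
Put $a_k=ke^{-h_k/N}(e^{h_k}-1)/N$. Multiplying (\ref{eq:S}) by $k$ gives
\[
kD_k=kD-k(1-e^{-h_k/N})(\Id+D)+a_k\Phi_k+\xi_k,
\]
where $\xi_k=a_k(\rho_kNu_ku_k^\dagger-\Phi_k)$. Both $a_k$ and $k(1-e^{-h_k/N})$ equal $\bar a+O(N/k)$. Since $\bar a-2/N=1$,
\begin{equation}\label{eq:linear}
kD_k=(k-1)D_{k-1}+\xi_k+R_k,\quad\|R_k\|\le\lambda\|D_{k-1}\|+C\|D_{k-1}\|^2+\frac{CN}{k}.
\end{equation}
Set $\xi_k=0$ for $k>\tau$, and fix $\varepsilon_0$ so that $C\varepsilon_0\le1/8$ in (\ref{eq:linear}).

\emph{The iterates stay close.} Let $Y_n=\max\{k\|D_k\|:k_0\le k\le\min(n,\tau)\}$. Summing (\ref{eq:linear}),
\[
Y_n\le k_0\varepsilon+\max_{j\le n}\Big\|\sum_{k_0<k\le j}\xi_k\Big\|+CN\log\frac n{k_0}+\frac14\sum_{k=k_0}^{n-1}\frac{Y_k}{k}.
\]
Apply Lemma~\ref{lem:net}, with $\sigma_k=C$ and $\theta$ of order $\sqrt{N/n}$. The maximum exceeds $C\sqrt{Nn}(1+x/N)$ with probability at most $e^{-x}$. Therefore the sum of the first three terms has $L^{2N}$ norm at most $B\sqrt n$, where $B=\varepsilon\sqrt{k_0}+C\sqrt N$. Since $\sum_{k<n}k^{-1/2}\le2\sqrt n$, induction gives
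\begin{equation}\label{eq:Y}
\|Y_n\|_{L^{2N}}\le2B\sqrt n .
\end{equation}
If $2^lk_0<\tau\le2^{l+1}k_0$, then $Y_{2^{l+1}k_0}\ge\varepsilon_02^lk_0$. By Markov's inequality,
\[
\Prob(\tau<\infty)\le\sum_{l\ge0}\Big(\frac{8B^2}{\varepsilon_0^2k_02^l}\Big)^N .
\]
Now $B/\sqrt{k_0}\le\varepsilon+C/\sqrt{\alpha_1}$. Choose $\varepsilon$ and $\alpha_1$ so that $B\le\sqrt{k_0}$ and $\Prob(\tau<\infty)\le e^{-tN}/4$.

\emph{The remainder.} By (\ref{eq:Y}), Minkowski's inequality in $L^N$, and Markov's inequality, each of the bounds
\[
\sum_{k=k_0}^{n-1}\frac{Y_k^2}{k^2}\le C_tk_0\log\frac{en}{k_0},\qquad\sum_{k=k_0}^{n-1}\frac{Y_k}{k}\le C_t\sqrt{k_0n}
\]
fails with probability at most $e^{-tN}/4$. When $\tau=\infty$, one has $\|D_k\|\le Y_k/k$, so they give the required bound on $\sum\|R_k\|$.

Finally, for $k\le\tau$, the matrix $\xi_k-\bar a(Nu_ku_k^\dagger-\Id)$ has the form in Lemma~\ref{lem:net}, with $\omega_k=a_k\rho_k-\bar a$ and $\sigma_k=C(\|D_{k-1}\|+N/k)$. Take $\omega_k=\sigma_k=0$ after $\tau$, and $\theta$ constant. Outside an event of probability $e^{-tN}/4$, the sum of these matrices has norm at most $C\sum\sigma_k^2+C_tN$. On the preceding events, this is at most $C_tk_0\log(en/k_0)$. Summing (\ref{eq:linear}), with $k_0\|D_{k_0}\|\le k_0$, ends the proof.
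\end{proof}

The steps $(N+2)/(k+N)$ satisfy the condition of Lemma~\ref{lem:local}. Apply this lemma and Lemma~\ref{lem:enter}, with $t+1$ in place of $t$, so that $N\le k_0\le C_tN$. By (\ref{eq:weights}), the first $k_0$ terms of $nL_n$ contribute at most $C_tN$, and $\|L_n\|\le C_t\sqrt{N/n}$, each outside probability $e^{-(t+1)N}$.

In conclusion, suppose (H1)--(H3) hold, $\lambda\le1/8$, $N\ge N_1$ and $n\ge C_tN$. With probability at least $1-e^{-tN}$,
\begin{equation}\label{eq:general}
\|L_n\|\le C_t\sqrt{\frac Nn},\qquad\|\hat S_n-\Id-L_n\|\le C_t\Big(\frac Nn\log\frac nN+\lambda\sqrt{\frac Nn}\Big).
\end{equation}
For the uniform law, $\lambda=0$ and $N_1=2$. With (\ref{eq:spread}), and after enlarging $C_t$, this is Proposition~\ref{prop:main}. \qed

\section{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}

Put $\epsilon=\sqrt{m/n}$. Two classical facts are used.
\begin{itemize}
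\item The singular values of an $n\times m$ standard Gaussian matrix, $n\ge m$, lie within $\sqrt m+x$ of $\sqrt n$, with probability at least $1-2e^{-x^2/2}$~\cite{ds}.
\item When $m\to\infty$ and $n/m\to\infty$, the spectral law of $(W_n-\Id)/\epsilon$ tends to the semicircle law on $[-2,2]$~\cite{by}.
\end{itemize}
Together, they show that the extreme eigenvalues of $(W_n-\Id)/\epsilon$ tend to $\pm2$ in probability.

\emph{Item 1.} Number the observations from the end of the first phase. Let the $\omega_k$ be independent copies of a variable with $\E\omega^4=O(m^{-2})$, independent of the $u_k$. Apply (\ref{eq:weights}) conditionally on them, with $x=m$ and $\max|\omega_k|\le(\sum\omega_k^4)^{1/4}$. This gives
\begin{equation}\label{eq:compare}
\Big\|\frac1n\sum_{k\le n}\omega_k(mu_ku_k^\dagger-\Id)\Big\|=O_P\big(n^{-1/2}+m^{1/2}n^{-3/4}\big)=o_P(\epsilon).
\end{equation}
For $\omega_k=(\chi_k^2-m-2)/m$, the matrix $W_n-\Id-L_n$ equals the matrix in (\ref{eq:compare}), plus $\frac1n\sum(\chi_k^2/m-1)\Id$. The last coefficient is $O_P((mn)^{-1/2})$. Hence
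\begin{equation}\label{eq:WL}
\|W_n-\Id-L_n\|=o_P(\epsilon),\qquad\operatorname{sp}(L_n)=(4+o_P(1))\epsilon .
\end{equation}
Proposition~\ref{prop:main} and (\ref{eq:spread}) now give Item 1.

\emph{Item 2.} Give $\Sigma^{*-1}$ the Wishart prior with scale $\Id$ and $\nu=\lceil\sqrt{mn}\rceil$ degrees of freedom. Since $\nu/m\to\infty$, its condition number is at most $2$ with probability tending to one. It suffices to show that the probability of success, averaged over this prior, tends to zero.

Let $n'=n+\nu=(1+o(1))n$ and $B=\Id+\sum x_kx_k^\dagger$. By conjugacy, $\Sigma^{*-1}=n'B^{-1/2}WB^{-1/2}$, where $W$ has the law of $W_{n'}$ and is independent of the data. Thus $\dd(\tilde\Sigma_n,\Sigma^*)=\dd(A,W)$, where $A=B^{1/2}\tilde\Sigma_n^{-1}B^{1/2}$ is independent of $W$. It is enough to prove
\[
\sup_A\ \Prob\big(\dd(A,W)\le(4-\eta)\epsilon\big)\to0,
\]
over deterministic positive definite $A$ with $\tr A=m$.

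With probability tending to one, $\|W-\Id\|\le3\epsilon$. On this event, $\dd(A,W)\le4\epsilon$ forces $\|A-\Id\|=O(\epsilon)$, and then $\dd(A,W)=\operatorname{sp}(W-A)+O(\epsilon^2)$.

The function $\operatorname{sp}$ is convex. Both it and the law of $W$ are invariant under orthogonal conjugation, and the average of the conjugates of $A$ is $\Id$. By Jensen's inequality and Fatou's lemma,
\[
\E\operatorname{sp}(W-A)\ge\E\operatorname{sp}(W-\Id)\ge(4-o(1))\epsilon .
\]
Write $W=G^\dagger G/n'$, with $G$ standard Gaussian. The gradient of $\operatorname{sp}(W-A)$ with respect to $G$ has Euclidean norm at most $4\|G\|/n'$, almost everywhere. By the Gaussian Poincar\'e inequality, the variance of $\operatorname{sp}(W-A)$ is $O(1/n)=o(\epsilon^2)$, uniformly in $A$. Chebyshev's inequality ends the proof. \qed

\section{Proof of Proposition \ref{prop:noloss}}\label{app:noloss}

The procedure is affine-equivariant and ignores the radii, so assume $\Sigma^*=\Id$ and $x_k=g_k$. By passing to subsequences, assume that $n/m$ is bounded or tends to infinity.

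\emph{The case $n\le\alpha m$.} Put $G_k=kW_k$ and $c_k=(m+2)/(k-m)$. Up to scale, the recursion is
\[
\Sigma_k=\Sigma_{k-1}+\omega_kg_kg_k^\dagger,\qquad\omega_k=c_k/(g_k^\dagger\Sigma_{k-1}^{-1}g_k).
\]
The theorem of~\cite{zcs} states that, for standard Gaussian data with $m/n\to y\in(0,1)$, Tyler's estimator, normalised to trace $m$, differs from $W_n$ by $o_P(1)$ in operator norm. Use it with $y=1/2$. Next, $g_k^\dagger G_{k-1}^{-1}g_k$ is distributed as a ratio of independent chi-squared variables, with $m$ and $k-m$ degrees of freedom.

Put $\omega_k'=c_k/(g_k^\dagger G_{k-1}^{-1}g_k)$. By these two facts, chi-squared tail bounds and~\cite{ds}, there are $\theta=\theta(\alpha)\in(0,1)$ and $\eta=\eta(m)\to0$ such that, after scaling $\Sigma_{2m}$, with probability tending to one,
\[
\pm(\Sigma_{2m}-G_{2m})\preceq\eta G_{2m},\qquad\max_{2m<k\le n}|\omega_k'-1|\le\eta,\qquad G_{2m}\succeq\theta G_n .
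\]
Put $\varrho=4\eta/\theta$, which is less than $1$ for large $m$. Suppose $|\omega_j-1|\le\varrho$ for $2m<j<k$. Then
\[
\pm(\Sigma_{k-1}-G_{k-1})\preceq\varrho G_{k-1}-(\varrho-\eta)G_{2m}\preceq(\varrho-3\eta)G_{k-1}.
\]
Hence $|\omega_k/\omega_k'-1|\le\varrho-3\eta$, and so $|\omega_k-1|\le\varrho$. By induction, $\pm(\Sigma_n-G_n)\preceq\varrho G_n$. Thus $\dd(\Sigma_n,W_n)\to0$ in probability.

\emph{The case $n/m\to\infty$.} The steps satisfy the condition of Lemma~\ref{lem:local}, because $0\le c_k-h_k\le c_k^2/2\le8m^2/k^2$ and $0\le c_k-(m+2)/k\le4m^2/k^2$. Take $\varepsilon$ and $\alpha_1$ from that lemma, with $t=1$. By~\cite{ds}, there is an integer $\alpha\ge\max(\alpha_1,2)$ such that $\dd(W_{\alpha m},\Id)\le\varepsilon/4$, with probability tending to one. By the first case, $\|S_{\alpha m}-\Id\|\le\varepsilon$, with probability tending to one.

Lemma~\ref{lem:local}, with $k_0=\alpha m$, and (\ref{eq:weights}) give $\|S_n-\Id-L_n\|=o_P(\sqrt{m/n})$, where $L_n$ is formed from $u_1,\dots,u_n$. Conclude by (\ref{eq:WL}) and (\ref{eq:spread}). \qed

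\section{Proof of Proposition \ref{prop:joint} and Corollary \ref{cor:models}}\label{app:joint}

Let $N=m+1$, with $m\ge4$, and put
\[
A=\begin{pmatrix}r_0\Sigma^{*1/2}&\mu^*\\0&1\end{pmatrix},\quad
b=\frac{r_0^2}{r_0^2+r^2},\quad\zeta=Nb,\quad
\tilde u=\begin{pmatrix}\sqrt{1-b}\,u\\ \sqrt b\end{pmatrix},
\]
where $u$ is uniform on the unit sphere of $\mathbb{R}^m$. Then $(x^\dagger,1)^\dagger$ is proportional to $A\tilde u$, and $AA^\dagger=M(\mu^*,r_0^2\Sigma^*)$. Let $S_k$ be $A^{-1}M(\mu_k,\Sigma_k)(A^{-1})^\dagger$, rescaled to determinant one. It obeys (\ref{eq:S}) in dimension $N$, driven by the $\tilde u_k$, and $\|S_0\|\le\kappa$. By the definition of $r_0$ and by (\ref{eq:radial}),
\begin{equation}\label{eq:zeta}
\E\zeta=1,\qquad\E e^{\zeta/K_0}\le\E(1-b)^{-N/K_0}\le K_0,\qquad\E\zeta^{-1/K_0}\le K_0+1 .
\end{equation}
The first task is to check (H1)--(H3) for $\tilde u$, with constants depending only on $K_0$.

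\emph{Hypothesis (H1).} Isotropy follows from $\E b=1/N$. If $v$ is a unit vector with first $m$ coordinates $v'$, then $N(v^\dagger\tilde u)^2\le2N(v'^\dagger u)^2+2\zeta$. The exponential bound follows from (\ref{eq:zeta}), for $K$ large enough.

\emph{Hypothesis (H2).} Let $\det S=1$, let $Q$ be the upper left $m\times m$ block of $S^{-1}$, and put $\gamma=(\det Q)^{1/m}$. Completing the square gives
\[
\tilde u^\dagger S^{-1}\tilde u=(1-b)\gamma Y+b\gamma^{-m},\qquad Y=\gamma^{-1}(u-z)^\dagger Q(u-z),
\]
where $z$ depends only on $S$ and $b$. By the weighted arithmetic-geometric mean inequality,
\[
\tilde u^\dagger S^{-1}\tilde u\ge\big((1-b)Y\big)^{m/N}\zeta^{1/N}.
\]

Project $u$ onto the span of the eigenvectors of $Q$ with the $m-2$ largest eigenvalues. This projection is uniform on the unit ball of that space, and the geometric mean of these eigenvalues is at least $\gamma$. Comparing the volume of an ellipsoid with that of the ball gives
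\[
\Prob(Y\le s\mid b)\le s^{(m-2)/2}.
\]
Hence $\E[Y^{-q}\mid b]\le2$ for $0\le q\le(m-2)/4$, and in particular for $q=m/(2K_0)$. By the Cauchy-Schwarz inequality and (\ref{eq:zeta}),
\[
\E(\tilde u^\dagger S^{-1}\tilde u)^{-N/(2K_0)}\le2\sqrt{K_0(K_0+1)} .
\]
Jensen's inequality gives (H2) for $K$ large enough.

\emph{Hypothesis (H3).} Let $D$ have blocks $D_{11},D_{12},D_{22}$, with $\tr D_{11}=-D_{22}$. Put $e_0=\E(1-b)^2$, $e_1=\E b(1-b)$ and $e_2=\E b^2$. By (\ref{eq:fourth}), the corresponding blocks of $\E[(\tilde u^\dagger D\tilde u)\tilde u\tilde u^\dagger]$ are
\[
e_0\frac{2D_{11}-D_{22}\Id}{m(m+2)}+\frac{e_1D_{22}}{m}\Id,\qquad\frac{2e_1}{m}D_{12},\qquad\Big(e_2-\frac{e_1}m\Big)D_{22}.
\]
Since $e_0\le1$, $e_1\le1/N$ and $e_2=O(N^{-2})$, each has norm $O(\|D\|/N^2)$. So (H3) holds with $\lambda=O(1/N)$.

\emph{Conclusion.} The bounds (\ref{eq:general}) therefore hold for large $m$. Write $\tilde L_n$ for their linear term, which is formed from the $\tilde u_k$. With $D=\hat S_n-\Id$,
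\[
\Sigma^{*-1/2}(\hat\mu_n-\mu^*)=\frac{r_0D_{12}}{1+D_{22}},\qquad
\Sigma^{*-1/2}\hat\Sigma_n\Sigma^{*-1/2}\propto\Id+D_{11}-\frac{D_{12}D_{12}^\dagger}{1+D_{22}}.
\]
The non-asymptotic bound follows. When $m\to\infty$ and $n/m\to\infty$, (\ref{eq:general}) also gives $\|D-\tilde L_n\|=o_P(\sqrt{m/n})$.

Let $L_n$ be the matrix (\ref{eq:L}), formed from the $u_k$ of the same $n$ observations. Up to a multiple of $\Id$, the difference $(\tilde L_n)_{11}-L_n$ is the matrix in (\ref{eq:compare}), with $\omega=(1-(N+2)b)/m$. Since $\E\omega^4=O(m^{-4})$, (\ref{eq:WL}) and (\ref{eq:spread}) give the first limit.

Next, $(\tilde L_n)_{12}=\frac{N+2}{n\sqrt N}\sum V_k$, where the $V_k$ are independent copies of the spherical vector $V=\sqrt{\zeta(1-b)}\,u$. By (\ref{eq:zeta}), $\E|V|^2\to1$ and $\E|V|^4$ is bounded. The variable $|\sum V_k|^2$ has mean $n\E|V|^2$ and variance
\[
n\operatorname{Var}|V|^2+2n(n-1)(\E|V|^2)^2/m=o(n^2).
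\]
This gives the second limit. \qed

\medskip
\emph{Proof of Corollary~\ref{cor:models}.} Put $s_m^2=1/(m\E r^{-2})$ and $Z_m=ms_m^2/r^2$. Then $Z_m$ has mean one. It converges in law to $\chi^2_\beta/\beta$ for the Student-T model, and to $1$ for the MGGD. Both limits have mean one, so the $Z_m$ are uniformly integrable. For each $c>0$,
\[
N\,\E\frac{cs_m^2}{cs_m^2+r^2}=\frac Nm\,\E\frac{cZ_m}{1+cZ_m/m}\to c .
\]
Hence $r_0/s_m\to1$.

For the Student-T model, $s_m^2=(m-2)/m$ and $I_\mu=(m+\beta)/(m+\beta+2)$. For the MGGD, $I_\mu=\beta^2\E r^{4\beta-2}/m$, and $\E r^{2q}\sim(m/\beta)^{q/\beta}$ for each fixed real $q$. In both cases, $r_0^2I_\mu\to1$. It remains to check (\ref{eq:radial}).

The variable $r^2/(Nr_0^2)$ has a bounded moment of order $\beta/4$ for the Student-T model, and a bounded mean for the MGGD. By Jensen's inequality, the second condition holds for large $K_0$.

For the first condition, let $G$ have the Gamma law of shape $a$. For $0\le q\le a/2-1$,
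\[
\E G^{-q}=\Gamma(a-q)/\Gamma(a)\le(a-q-1)^{-q}\le(2/a)^q .
\]
In both models, write $r_0^2/r^2=ZB/m$, with $Z$ and $B$ independent. For the Student-T model, take $B=a/(2G)$, with $a=m/2$ and $G=\chi_m^2/2$; then $Z$ is a bounded multiple of $\chi^2_\beta$. For the MGGD, take $B=(a/(2G))^{1/\beta}$, with $a=m/(2\beta)$ and $G=r^{2\beta}/2$; then $Z$ is a bounded constant. For $q=N/K_0$, with $K_0$ and $m$ large, one has $\E B^q\le1$, and
\[
\E(1+ZB/m)^q\le\E e^{qZ/m}\,(1+\E B^q)\le2\,\E e^{2Z/K_0}\le4\le K_0 .
\]
The corollary now follows from Proposition~\ref{prop:joint}. \qed

\end{document}
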